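\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Rel}{\mathcal{R}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title[Limits of exact reliability optimization]{The limits of exact reliability optimization for series-parallel graphs under a cardinality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The all-terminal reliability of a series-parallel graph can be evaluated in linear time. Barrera, Moreno, Mu\~noz and Romero used this fact to design a branch-and-bound method that selects the most reliable set of $k$ edges when failures are independent but not identical.

We determine on which minor-closed classes of simple $K_4$-minor-free graphs this problem can be solved exactly in polynomial time, for rational reliabilities given in binary. It is NP-hard if the class contains every $K_{2,n}$ or every ring of triangles, even when all reliabilities lie in an arbitrarily short fixed interval. On every other such class it is polynomial.

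The relevant parameter is the number $\ell$ of tips, or innermost compositions, of the decomposition tree. For a graph with $m$ edges, a lossless series-parallel reduction needs to retain at most $(m/\ell)^{11\ell}$ designs, and we construct graphs for which it must retain $(m/2\ell)^{\ell}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no exact algorithm has an exponent independent of $\ell$. The upper bound comes from an uncrossing theorem for optimal designs on fans and ladders.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Choosing which links to build so that a network is likely to survive random failures is an old problem, and much less is known about it than about evaluating a given network; see the review~\cite{review}. Consider an undirected graph $G=(V,E)$ whose edges operate independently, edge $e$ with probability $p_e$. The \emph{all-terminal reliability} $\Rel(F)$ of a set $F\subseteq E$ is the probability that the operating edges of $F$ connect $V$. We study the problem of finding an optimal solution of
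\begin{equation}\label{P}
\max\{\Rel(F): F\subseteq E,\ |F|=k\}.
\end{equation}
Since $\Rel$ is monotone, the constraint $|F|\le k$ gives the same optimal value.

Evaluating $\Rel$ is \#P-hard in general~\cite{PB}. It takes linear time on series-parallel graphs~\cite{SW} and, more generally, on graphs of bounded treewidth~\cite{GM}. Barrera, Moreno, Mu\~noz and Romero~\cite{BMMR} suggested that efficient optimization is therefore plausible on particular classes of graphs. They turned the series-parallel reductions into a mixed-integer nonlinear model with linear side constraints, and solved it with concave envelopes and branch-and-bound. Their experiments concern problem~\eqref{P} with reliabilities in $[0.9,1]$. They do not address its complexity, and we know of no earlier classification. The classical result of Neufeld and Colbourn~\cite{NC} concerns a different setting, with identical reliabilities and no host graph.

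Related selection problems suggest different answers. Minimizing the effective resistance between the terminals of a series-parallel graph with $k$ edges is polynomial, because one number summarizes each subnetwork~\cite{CLSWZ}. The closest analogue of our results is in maximum-entropy sampling, where one selects a principal submatrix of largest determinant. That problem is polynomial when the support graph is a path or a spider with boundedly many legs~\cite{AL} (see also~\cite{FL}), and Ohsaka~\cite{Ohsaka} proved that it is NP-hard and W[1]-hard on stars. The algorithm for paths uses the fact that an omitted index splits the determinant into independent factors. In~\eqref{P}, omitting a spoke of a fan or a rung of a ladder splits nothing, so even these graphs need a new argument.

This paper shows how far exact methods for~\eqref{P} can go on series-parallel graphs. Throughout, reliabilities are rational numbers given in binary. The \emph{necklace} $N_n$, $n\ge3$, is the ring of triangles obtained from an $n$-cycle by adding a two-edge path in parallel with each edge. Our main result (Theorem~\ref{thm:dichotomy}) concerns minor-closed classes of simple $K_4$-minor-free graphs. On such a class, problem~\eqref{P} is NP-hard if the class contains all graphs $K_{2,n}$ or all necklaces, and it is polynomial otherwise. The hardness holds with reliabilities in any fixed open interval, and in particular in the range used in~\cite{BMMR}.

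Behind this dichotomy is the number $\ell$ of \emph{tips} of the decomposition tree, defined in Section~\ref{sec:def}. Fans and ladders have one tip, while $K_{2,n}$ and $N_n$ have $n$. For a series-parallel graph with $m$ edges and input length $L$, we solve~\eqref{P} in time $(m/\ell)^{O(\ell)}\poly(L)$ (Theorem~\ref{thm:upper}). The exponent is optimal up to a constant factor for lossless reductions that list candidate designs, and no algorithm has a constant exponent unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:lower}). Moreover, if reliabilities may range over $(0,1)$, then \emph{every} simple 2-connected series-parallel graph with $\ell$ tips can encode subset-sum instances with about $\sqrt{\ell}$ numbers (Theorem~\ref{thm:every}).

Several ingredients are borrowed. Dynamic programming over lists of undominated solutions goes back to Nemhauser and Ullmann~\cite{NU}. Encoding a subset sum at the peak of a function such as $e^{x}(1-x)$ is the device used by Ohsaka~\cite{Ohsaka}. The main new step is Proposition~\ref{prop:chain}, which says that the optimal designs of a fan or ladder are totally ordered as the surrounding network varies. It is in the spirit of monotone comparative statics~\cite{Topkis}, but it derives the required monotonicity from optimality and does not rely on supermodularity of the objective.

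The paper is organized as follows. Section~\ref{sec:def} extends the series-parallel reductions from graphs to lists of designs. Section~\ref{sec:upper} proves the uncrossing result and the upper bound. Section~\ref{sec:lower} gives the lower bounds and the dichotomy. Section~\ref{sec:conclusions} discusses what remains open.

\section{Definitions and optimality-preserving reductions}\label{sec:def}

Let $m=|E|\ge 2$ and $q_e=1-p_e$. Parallel edges are allowed unless a graph is said to be simple. A \emph{design} is a subset of $E$. We write $\Rel_p$ when the reliability vector matters.

\begin{lemma}\label{lem:perturb}
For $p,p'\in[0,1]^E$ and every design $F$, we have $|\Rel_p(F)-\Rel_{p'}(F)|\le m\|p-p'\|_\infty$. If the entries of $p$ are multiples of $1/D$ for an integer $D$, and $\|p-p'\|_\infty<D^{-m}/(2m)$, then every optimal design for $p'$ is optimal for $p$.
\end{lemma}
\begin{proof}
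For the first claim, couple the two states of each edge so that they differ with probability $|p_e-p'_e|$. The second claim follows because all values of $\Rel_p$ are multiples of $D^{-m}$.
\end{proof}

We may therefore assume that instances satisfy $0<p_e<1$. The values $0$ and $1$ appear only in intermediate steps of Section~\ref{sec:lower}.

A \emph{series-parallel graph} has two terminals and is built from single edges by series and parallel compositions. As in~\cite{BMMR}, it is given with a composition sequence. The \emph{state} of a design $F$ in such a graph is the pair $x=(a,b)$. Here $a=\Rel(F)$, and $b$ is the probability that the operating edges of $F$ leave exactly two components, one for each terminal (the split reliability; see~\cite{BM}). We put $c=a+b$. A selected edge has state $(p_e,q_e)$, and an omitted edge has state $(0,1)$. States compose by the rules
\begin{equation}\label{eq:rules}
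\begin{aligned}
&\text{series:}&& a=a_1a_2,&& b=a_1b_2+b_1a_2;\\
&\text{parallel:}&& c=c_1c_2,&& b=b_1b_2.
\end{aligned}
\end{equation}
These are the reductions of~\cite{SW}. In the notation of~\cite{BMMR}, $a/c$ is the reduced reliability $Y$, and $c$ is the product of the factors $\Omega$.

A state is \emph{proper} if $a\ge0$ and $b>0$. Every nonzero state of a design is proper. Indeed, if $a>0$, the design contains a spanning tree, and deleting one edge of the tree path between the terminals gives an outcome counted by $b$.

For a series-parallel graph $H$ and a budget $k$, define the \emph{envelope}
\[
\Phi_{H,k}(\lambda)=\max\{a(F)+\lambda b(F): F\subseteq E(H),\ |F|=k\},\qquad 0\le\lambda\le1 .
\]
This is the optimal reliability when a free edge of reliability $\lambda$ joins the terminals. Problem~\eqref{P} is the case $\lambda=0$. A list of designs is \emph{lossless} if, for every $k$ and $\lambda$, it contains a $k$-edge design attaining $\Phi_{H,k}(\lambda)$. The minimum length $\nu(H)$ of a lossless list is the total number of linear pieces of the functions $\Phi_{H,k}$.

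\begin{lemma}\label{lem:compose}
Let $H$ be a series or parallel composition of $H_1$ and $H_2$, and let $\mathcal F_i$ be lossless for $H_i$. Then $\{F_1\cup F_2:F_i\in\mathcal F_i\}$ is lossless for $H$. In particular, $\nu(H)\le\nu(H_1)\nu(H_2)$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and a design $F_1\cup F_2$. By~\eqref{eq:rules}, $a+\lambda b=\alpha a_1+\beta b_1$, where $(\alpha,\beta)$ equals $(a_2+\lambda b_2,\lambda a_2)$ in the series case and $(a_2+b_2,a_2+\lambda b_2)$ in the parallel case. In both cases $\alpha\ge\beta\ge0$. Hence $F_1$ can be replaced without loss by a member of $\mathcal F_1$ of the same size. Then replace $F_2$ in the same way.
\end{proof}

This proves that Algorithm~\ref{alg} is correct. Its running time depends on the numbers $\nu(H)$.

\begin{algorithm}
\caption{Solve~\eqref{P} from a composition sequence of $G$.}\label{alg}
\begin{algorithmic}
\State $\mathcal F_e\gets\{\emptyset,\{e\}\}$ for every edge $e$
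\For{each composition $H$ of graphs $H_1,H_2$ in the sequence}
\State compute by~\eqref{eq:rules} the states of all $F_1\cup F_2$ with $F_i\in\mathcal F_{H_i}$
\State for each size, find the upper envelope of the lines $a+\lambda b$ on $[0,1]$
\State $\mathcal F_H\gets$ one design for each piece of each envelope
\EndFor
\State \Return a $k$-edge design in $\mathcal F_G$ with the largest $a$
\end{algorithmic}
\end{algorithm}

The composition sequence defines a binary tree whose leaves are the edges of $G$. Merging adjacent compositions of the same type gives the \emph{decomposition tree}, in which series and parallel nodes alternate. A \emph{tip} is an internal node of this tree all of whose children are edges of $G$. We denote the number of tips by $\ell$, so that $m\ge2\ell$. With suitable terminals, every 2-connected outerplanar graph whose weak dual is a path has one tip. Fans and ladders are examples.

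\section{Optimizing the reliability of a graph with few tips}\label{sec:upper}

Lemma~\ref{lem:compose} allows $\nu$ to double with every new edge. We show that a whole run of single-edge additions increases it by only a polynomial factor.

\subsection{Adding one edge at a time}

Define the \emph{strength} of a proper state by $g(x)=\log(c/b)\ge0$. The reliability of the parallel composition of two proper states $x$ and $y$ is given by the symmetric bilinear form
\begin{equation}\label{eq:pair}
\pair xy=c(x)c(y)-b(x)b(y)=c(x)c(y)\bigl(1-e^{-g(x)-g(y)}\bigr).
\end{equation}
The identity $(1-zw)(1-z'w')-(1-zw')(1-z'w)=-(z-z')(w-w')$ gives the exchange inequality
\begin{equation}\label{eq:exchange}
g(x)<g(x'),\quad g(y)<g(y')\quad\Longrightarrow\quad \pair xy\pair{x'}{y'}<\pair x{y'}\pair{x'}y .
\end{equation}

Adding a selected edge of reliability $p=1-q$ acts linearly on states. In the coordinates $(a,c)$, the two operators are
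\begin{equation}\label{eq:ops}
\text{parallel: }(a,c)\mapsto(qa+pc,\;c),\qquad \text{series: }(a,c)\mapsto(pa,\;qa+pc).
\end{equation}
Both preserve proper states. Both are also self-adjoint for~\eqref{eq:pair}: for $x=(a,b)$ and $y=(a',b')$, applying the operator to either argument gives $cc'-qbb'$ in the parallel case and $aa'+p(ab'+ba')$ in the series case.

A parallel edge increases the strength by $\gamma=-\log q$. A series edge changes the strength from $g$ to $\psi(g)$, where, with $u=e^g-1$ and $\rho=q/p$,
\[
\psi(g)=\log\frac{1+(1+\rho)u}{1+\rho u},\qquad
\psi'(g)=\frac{1+u}{1+(1+\rho)u}\cdot\frac1{1+\rho u}.
\]
Thus $\psi'$ is positive and decreasing. In particular, both operators act on strengths by strictly increasing maps.

Now consider positions $1,\dots,n$, each carrying a series edge or a parallel edge. In this subsection all series edges are selected, and we choose a set $S$ of $k$ parallel positions. Let $M_j$ be the operator of position $j$, or the identity if $j$ is a parallel position outside $S$. A \emph{context} is a pair $(x,y)$ of proper states that do not both have strength zero. Put $x_j(S)=M_j\cdots M_1x$. The \emph{value} of $S$ is $\pair{x_n(S)}y$, which is positive. By self-adjointness, it equals
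\[
\pair{x_j(S)}{M_{j+1}\cdots M_ny}\qquad\text{for every }j.
\]
We call $S$ \emph{optimal} if it has the largest value among the sets of size $k$. The setting is symmetric under reversing the positions and exchanging $x$ with $y$.

The next lemma says that moving edges of an optimal set to the left weakens the state on the right, however reliable the new edges are.

\begin{lemma}\label{lem:shift}
Let $T$ be optimal in some context $(x,y)$. Let $i_1<\dots<i_h$ be parallel positions outside $T$, and let $j_1<\dots<j_h$ belong to $T$, where $h\ge1$. Suppose that, for each $r$, we have $i_r<j_r$ and a series position lies between them. Let $T'$ be obtained from $T$ by replacing all the $j_r$ with the $i_r$. Then $g(x_v(T'))<g(x_v(T))$ for all $v\ge j_h$.
\end{lemma}
\begin{proof}
For parallel positions $i<j$ and a set $U$ with $i\notin U$, let
\[
\delta_{ij}(U)=g(x_{j-1}(U+i))-g(x_{j-1}(U)).
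\]
This depends only on $U\cap[1,j-1]$. We claim that it does not increase when $U$ grows. To see this, let position $i$ add a variable amount $\xi$ to the strength. Then $\delta_{ij}(U)$ is the integral, over $0\le\xi\le\gamma_i$, of the product of the derivatives $\psi'$ at the series positions between $i$ and $j$. Enlarging $U$ cannot decrease their arguments, which proves the claim.

Next we show that
\begin{equation}\label{eq:marginal}
\delta_{i_rj_r}(T)<\gamma_{j_r}\qquad\text{for each }r.
\end{equation}
Write $i=i_r$, $j=j_r$ and $U=T+i-j$. Selecting $i$ strictly increases $a$ at that position and leaves $c$ unchanged. The matrices in~\eqref{eq:ops} are nonnegative with positive diagonal, and a series position between $i$ and $j$ turns the increase in $a$ into a strict increase in $c$. Position $j$ does not affect $c$. Hence $c(x_j(U))>c(x_j(T))$. If we also had $g(x_j(U))\ge g(x_j(T))$, then $U$ would have a larger value than $T$ by~\eqref{eq:pair}. Therefore $g(x_j(U))<g(x_j(T))$, which is~\eqref{eq:marginal}.

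Finally, perform the replacements in the order $r=h,h-1,\dots,1$. Just before replacement $r$, the current set $U$ contains $T\cap[1,j_r]$ and does not contain $i_r$. Thus $\delta_{i_rj_r}(U)\le\delta_{i_rj_r}(T)<\gamma_{j_r}$. The replacement strictly lowers the strength at position $j_r$, and hence at every later position.
\end{proof}

We need a rule for ties. A \emph{bundle} is a maximal interval of parallel positions. In each bundle, fix a ranking of the edges by nonincreasing reliability. Call a set \emph{tidy} if it takes an initial segment of each ranking. A bundle fixes $c$ and multiplies $b$ by the product of the selected $q_e$, so every context has a tidy optimal set. If $S$ and $T$ are tidy, no bundle meets both $S\setminus T$ and $T\setminus S$.

\begin{proposition}\label{prop:chain}
Let $S$ and $T$ be tidy sets of size $k$ that are optimal in contexts $(x,y)$ and $(x,y')$, respectively. Then
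\[
\Delta(j)=|S\cap[1,j]|-|T\cap[1,j]|
\]
does not take both signs. Consequently, for fixed $x$ and $k$, at most $k(n-k)+1$ tidy sets are optimal in some context $(x,y)$.
\end{proposition}
\begin{proof}
Suppose that $\Delta$ takes both signs. By symmetry, assume that its first nonzero value is positive. Let $u+1$ be the first position where $\Delta$ is negative, and let $v>u$ be the next position where it vanishes. Then $\Delta(u)=\Delta(v)=0$, and $S$ and $T$ differ on both $[1,u]$ and $[u+1,v]$. Within $[1,u]$, the $r$th element of $S\setminus T$ precedes the $r$th element of $T\setminus S$. Within $[u+1,v]$ the order is the opposite. By tidiness, a series position separates each such pair.

Put $x_S=x_u(S)$ and $x_T=x_u(T)$. Let $A$ and $B$ be the products $M_v\cdots M_{u+1}$ under $S$ and under $T$, respectively. Their adjoints $A^*$ and $B^*$ are the reversed products. Let $y_S=M_{v+1}\cdots M_ny$ under $S$, and let $y_T=M_{v+1}\cdots M_ny'$ under $T$. The values of $S$ and $T$ in their contexts are then $\pair{Ax_S}{y_S}$ and $\pair{Bx_T}{y_T}$.

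Apply Lemma~\ref{lem:shift} to $T$ on $[1,u]$, then to $S$ on $[u+1,v]$, and then, with the positions reversed, to $T$ on $[u+1,v]$. This gives
\begin{subequations}
\begin{align}
g(x_S)&<g(x_T),\label{eq:s1}\\
g(Bx_S)&<g(Ax_S),\label{eq:s2}\\
g(A^*y_T)&<g(B^*y_T).\label{eq:s3}
\end{align}
\end{subequations}

Exchanging the parts of $S$ and $T$ in $[1,u]$ preserves their sizes. By optimality,
\[
\pair{x_S}{A^*y_S}\ge\pair{x_T}{A^*y_S},\qquad \pair{x_T}{B^*y_T}\ge\pair{x_S}{B^*y_T}.
\]
The product of these inequalities, together with~\eqref{eq:exchange} and~\eqref{eq:s1}, forces $g(A^*y_S)\ge g(B^*y_T)$. By~\eqref{eq:s3} we get $g(A^*y_S)>g(A^*y_T)$, and therefore
\begin{equation}\label{eq:s4}
g(y_T)<g(y_S).
\end{equation}

Exchanging the parts in $[u+1,v]$ also preserves sizes. Optimality then gives the two outer inequalities in
\[
1\le\frac{\pair{Ax_S}{y_S}}{\pair{Bx_S}{y_S}}<\frac{\pair{Ax_S}{y_T}}{\pair{Bx_S}{y_T}}<\frac{\pair{Ax_T}{y_T}}{\pair{Bx_T}{y_T}}\le1 .
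\]
The first strict inequality is~\eqref{eq:exchange} applied to~\eqref{eq:s2} and~\eqref{eq:s4}. The second is~\eqref{eq:exchange} applied to~\eqref{eq:s1} and~\eqref{eq:s3}. This is a contradiction.

For the last claim, if $S\ne T$ then $\sum_{j\in T}j-\sum_{j\in S}j=\sum_j\Delta(j)\ne0$. The sum of a $k$-subset of $[1,n]$ takes only $k(n-k)+1$ values.
\end{proof}

\subsection{The size of the envelopes}

We now allow series edges to be omitted.

\begin{lemma}\label{lem:run}
If $H'$ is obtained from $H$ by $n$ successive compositions with single edges, then $\nu(H')\le(n+1)^5\nu(H)$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be a shortest lossless list for $H$. By Lemma~\ref{lem:compose}, it suffices to consider designs whose restriction to $H$ lies in $\mathcal F$. Classify them by four data: this restriction; the position $j$ of the last omitted series edge, with $j=0$ if there is none; the number of selected positions before $j$; and the number after $j$. There are at most $(n+1)^3\nu(H)$ classes, and the designs in a class have equal size.

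Fix a class. If $j=0$, the initial state $x$ is fixed. If $j\ge1$, the state after position $j$ is $x=(0,a)$, where $a$ is the reliability before that position. The objective is proportional to $a$, so one choice of the earlier edges is best for all $\lambda$, and again we may fix $x$. If $x=0$, one design represents the class. Otherwise, apply Proposition~\ref{prop:chain} to the positions after $j$, with $y=(\lambda,1-\lambda)$. Since $\pair{(a,b)}{y}=a+\lambda b$, we obtain at most $(n+1)^2$ designs that include a best member of the class for every $\lambda\in(0,1)$. By continuity they do so for every $\lambda\in[0,1]$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G$ be a series-parallel graph with $m\ge2$ edges and $\ell$ tips, with reliabilities in $(0,1)$. Then $\nu(G)\le(m/\ell)^{11\ell}$. Problem~\eqref{P} can be solved exactly in time $(m/\ell)^{O(\ell)}\poly(L)$, where $L$ is the input length.
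\end{theorem}
\begin{proof}
Both rules in~\eqref{eq:rules} are commutative and associative. Hence reordering the children of a node of the decomposition tree does not change the state of any design. At each node, first compose the children that are not edges, and then add the edges one at a time.

In this sequence, exactly $\ell-1$ compositions have no single edge as an operand. The other $m-\ell$ compositions form $2\ell-1$ runs of single-edge additions, of lengths $n_i\ge0$. Each run starts at the first edge of a tip or at the result of one of those $\ell-1$ compositions. A single edge has $\nu=2$. By Lemmas~\ref{lem:compose} and~\ref{lem:run} and the inequality of arithmetic and geometric means, every graph $H$ in the sequence satisfies
\[
\nu(H)\le2^\ell\prod_i(n_i+1)^5\le2^\ell\Bigl(\frac{m+\ell-1}{2\ell-1}\Bigr)^{5(2\ell-1)}\le(m/\ell)^{11\ell},
\]
where the last step uses $m\ge2\ell$. Each step of Algorithm~\ref{alg} therefore handles at most $(m/\ell)^{22\ell}$ lines, whose coefficients have $O(L)$ bits.
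\end{proof}

\section{Lower bounds and the dichotomy}\label{sec:lower}

\subsection{Encoding sums in reliabilities}\label{sec:scheme}

We reduce from two problems. \textsc{Balanced Sum} asks whether some $h$ of $2h$ given integers $w_1,\dots,w_{2h}$ add up to zero, where $h\ge2$. It is NP-complete by reduction from \textsc{Subset Sum}~\cite{GJ}: given $h$ numbers and a target, append $h$ zeros, multiply every number by $h$, and subtract the target from each.

The problem $\ell$-\textsc{Sum} gives $\ell\ge2$ nonempty sets of integers, and asks for one element of each set so that the total is zero. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it cannot be solved in time $f(\ell)\poly(L)$ for a computable $f$. This is proved in~\cite{DF,ALW} for the version with a single list, which reduces to ours by color-coding~\cite{AYZ}.

Our three constructions follow one scheme. Each specifies a graph, a budget, a curve $p(\varepsilon)$ of reliability vectors with $p(0)$ rational, and a family of \emph{regular} designs. Regular designs correspond to candidate solutions of the source problem, and $w(F)$ denotes the corresponding sum. We shall verify two conditions.
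\begin{enumerate}
\item[(C1)] The optimal designs for $p(0)$ are exactly the regular designs.
\item[(C2)] For small $\varepsilon>0$ we have $p(\varepsilon)\in(0,1)^E$, and every regular $F$ has reliability $K\theta(\varepsilon w(F))$, where $K>0$ does not depend on $F$.
\end{enumerate}
Here $\theta$ is one of the functions
\[
\theta_1(\tau)=e^{\tau Z/(1-Z)}(1-Ze^\tau),\qquad \theta_2(\tau)=e^{\tau/B}(B-\tau),
\]
with rational parameters $0<Z<1$ and $B>1$. In both cases $(\log\theta)'(0)=0$. The second derivatives of $\log\theta$ are $-Ze^\tau/(1-Ze^\tau)^2$ and $-1/(B-\tau)^2$, so $0$ is the unique maximum.

Polynomial precision suffices in all three cases. Let $\poly$ stand for a polynomial in the length of the data of the construction. The entries of $p(\varepsilon)$ will be given by formulas of bounded depth, using sums, binary products and quotients, exponentials, and rational constants of polynomial length. At $\varepsilon=0$, all exponents vanish and all denominators are nonzero rationals of polynomial length. Hence, on an interval $0\le\varepsilon\le2^{-\poly}$, the curve is $2^{\poly}$-Lipschitz and can be evaluated to polynomially many bits in polynomial time. Choose $\varepsilon=2^{-\poly}$ so small that $p(\varepsilon)$ is within half the tolerance of Lemma~\ref{lem:perturb} from $p(0)$, and that $(\log\theta)''\le-\mu$ for $|\tau|\le\varepsilon\max_F|w(F)|$, with $\mu=2^{-\poly}$. A regular design with $w(F)\ne0$ then has reliability at most $e^{-\mu\varepsilon^2/2}K\theta(0)$. Regular designs are connected and so have reliability at least $2^{-\poly}$. Thus the loss is at least $2^{-\poly}$, and by Lemma~\ref{lem:perturb} a loss remains after rounding $p(\varepsilon)$ down to polynomially many bits.

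We thus obtain in polynomial time a rational vector in $(0,1)^E$, within any prescribed rational distance of $p(0)$, with the following property: \emph{every optimal design is regular, and it has $w(F)=0$ if any regular design does}. An optimal design therefore decides the source problem.

Two of the constructions use the same curve. Given rationals $0<p'\le p<1$ and an integer $h\ge2$, put
\[
c_0=1+\frac{p'(1-p)}{p},\qquad z=1-\frac{p'}{c_0},\qquad Z=z^h,\qquad\kappa=\frac{Z}{1-Z},
\]
and define
\begin{equation}\label{eq:curve}
c(\tau)=c_0e^{\kappa\tau},\qquad a(\tau)=c(\tau)(1-ze^\tau),\qquad\rho(\tau)=\frac{c(\tau)-1}{a(\tau)} .
\end{equation}
Then $a(0)=p'$ and $\rho(0)=(1-p)/p$. While $Z<ze^\tau<1$ and $c(\tau)>1$, the function $a$ decreases, because $(\log a)'=\kappa-ze^\tau/(1-ze^\tau)<0$. Hence $\rho$ is strictly increasing on this neighborhood of $0$.

Call $q_e/p_e$ the \emph{odds} of $e$. Take an edge of reliability $a(\tau)$ in series with further edges whose odds add up to $\rho(\tau)$. By~\eqref{eq:ops}, its coordinates $(a,c)$ equal $(a(\tau),c(\tau))$ times the product of the reliabilities of the further edges. Up to these products, the parallel composition of $h$ such paths, with parameters adding up to $\tau$, has
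\begin{equation}\label{eq:paths}
c=c_0^he^{\kappa\tau},\qquad b=c_0^he^{\kappa\tau}Ze^\tau,\qquad a=c_0^h\theta_1(\tau).
\end{equation}

\subsection{The two obstructions}

\begin{proposition}\label{prop:hard}
Given an instance of \textsc{Balanced Sum} and a nonempty open interval $I\subseteq(0,1)$ with rational endpoints, one can construct in polynomial time an instance of~\eqref{P}, with all reliabilities in $I$, such that any optimal design decides the given instance. The graph can be taken to be either $K_{2,2h}$ or $N_{2h+1}$.
\end{proposition}
\begin{proof}
Choose rationals $p'<p$ in $I$, and put $q=1-p$ and $\rho_0=q/p$.

\emph{The graph $K_{2,2h}$.} This is the parallel composition of $2h$ two-edge paths. Give path $i$ a \emph{strong} edge with odds $\rho(\varepsilon w_i)$ and a \emph{weak} edge with reliability $a(\varepsilon w_i)$. The budget is $3h$. A regular design consists of all strong edges and $h$ weak edges.

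A connected design with $3h$ edges contains $h$ whole paths and one edge of every other path. Each of these single edges contributes its reliability as a factor. At $\varepsilon=0$, strong edges have reliability $p$ and weak edges have reliability $p'<p$, which gives (C1). Equation~\eqref{eq:paths} gives (C2), with $K$ equal to $c_0^h$ times the product of the reliabilities of all strong edges.

\emph{The necklace.} Put $n=2h+1$ and number the triangles $0,\dots,2h$. Each has a \emph{ring} edge on the cycle and two \emph{side} edges. The budget is $2n+h$. A regular design consists of all side edges and $h$ ring edges other than that of triangle $0$. In $p(0)$, this excluded edge has reliability $p'$ and all other edges have reliability $p$. If the triangles have states $(a_i,b_i)$, the reliability of the necklace is
\begin{equation}\label{eq:ring}
\prod_ia_i+\sum_ib_i\prod_{j\ne i}a_j .
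\end{equation}

To prove (C1), first give every edge reliability $p$. A connected design uses a side edge of every triangle. After division by $p^2$, the possible states of a triangle are:
\[
\begin{array}{c|c|c|c}
\text{three edges}&\text{two side edges}&\text{ring and side edge}&\text{one side edge}\\ \hline
(1+2q,\ 2q\rho_0)&(1,\ 2\rho_0)&(1,\ \rho_0)&(0,\ 1/p)
\end{array}
\]
At most one triangle is of the last kind. If there is one, then $h+1$ triangles are complete, and~\eqref{eq:ring} equals
\[
p^{2n}(1+2q)^{h+1}/p=p^{2n}(1+2q)^h(1+3\rho_0).
\]
If there is none, then $h$ triangles are complete, and~\eqref{eq:ring} is largest exactly when the other $h+1$ use their two side edges. Its value is then at least $p^{2n}(1+2q)^h(1+2(h+1)\rho_0)$, which exceeds the previous one. So the optimal designs consist of all side edges and any $h$ ring edges. Lowering the ring edge of triangle $0$ to $p'$ strictly worsens the connected designs that use it and changes no others. This gives (C1).

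For (C2), let triangle $i$ have ring reliability $p_i$ and side reliability $s_i=2/(2+r_i)$. Its two side edges have state $s_i^2(1,r_i)$. Adding the ring edge multiplies $a$ by $A_i$ and lowers $b/a$ by $d_i$, where
\[
A_i=1+p_ir_i,\qquad d_i=\frac{(A_i-1)(r_i+1)}{A_i}.
\]
These relations are inverted by $r_i=d_iA_i/(A_i-1)-1$ and $p_i=(A_i-1)/r_i$. Let $\bar r=2\rho_0$, $\bar A$ and $\bar d$ be the values for $p_i=s_i=p$. Put $B=1+n\bar r-h\bar d$, which exceeds $1$ because $\bar d<\bar r$. Set
\[
A_i=\bar Ae^{\varepsilon w_i/B},\quad d_i=\bar d+\varepsilon w_i\quad(1\le i\le 2h),\qquad p_0=p',\quad r_0=n\bar r-\sum_{i\ge1}r_i .
\]
By~\eqref{eq:ring}, the regular design with ring edges indexed by $S$ has reliability
\[
\prod_is_i^2\prod_{i\in S}A_i\Bigl(1+\sum_ir_i-\sum_{i\in S}d_i\Bigr)
=\Bigl(\bar A^h\prod_is_i^2\Bigr)\,\theta_2\Bigl(\varepsilon\sum_{i\in S}w_i\Bigr).\qedhere
\]
\end{proof}

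\subsection{The dependence on the number of tips}

We next replace the paths of $K_{2,\ell}$ by fans. The result shows that the exponent in Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:lower}
The following statements hold for simple series-parallel graphs with rational reliabilities in $(0.9,1)$.
\begin{enumerate}
\item[(a)] For all $\ell\ge2$ and $n\ge1$, there is such a graph with $\ell$ tips and $m=2n\ell$ edges for which one envelope $\Phi_{G,k}$ has at least $(m/2\ell)^\ell$ pieces.
\item[(b)] $\ell$-\textsc{Sum} reduces in polynomial time to~\eqref{P} on such graphs with $\ell$ tips. In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, problem~\eqref{P} cannot be solved in time $f(\ell)\poly(L)$ for a computable $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove (b). Let the $i$th set be $w_{i1}>\dots>w_{in_i}$. Use~\eqref{eq:curve} with $h=\ell$ and $p=p'=19/20$, and put $q=1/20$. The graph consists of $\ell$ fans that share only the terminals $s$ and $t$. Fan $i$ has a \emph{rim} $v_1v_2\cdots v_{n_i}s$ and \emph{spokes} $v_jt$, and it contributes one tip.

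Give spoke $v_jt$ reliability $a(\varepsilon w_{ij})$. Choose the rim reliabilities so that the odds along the rim from $v_j$ to $s$ add up to $\rho(\varepsilon w_{ij})$. Since $\rho$ is strictly increasing, all these odds are positive for small $\varepsilon>0$. At $\varepsilon=0$, the spokes and the last rim edges have reliability $p$, and the other (\emph{inner}) rim edges have reliability $1$. The budget is $\ell+\sum_in_i$. A regular design consists of all rim edges and one spoke of each fan. The rim edges before a selected spoke only contribute their reliabilities as factors. Hence~\eqref{eq:paths} gives (C2), with $K$ equal to $c_0^\ell$ times the product of all rim reliabilities.

To prove (C1), let $F$ be optimal for $p(0)$. Suppose that $F$ omits an inner rim edge, and let $v_jv_{j+1}$ be the first one in its fan. Then $v_1,\dots,v_j$ are attached to the rest of the graph only at $t$, by some number $r\ge1$ of spokes. Thus $\Rel(F)=(1-q^r)R'$, where $R'>0$ is the reliability of the rest. Replacing one of these spokes by $v_jv_{j+1}$ gives reliability at least $R'$, a contradiction.

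So $F$ contains all inner rim edges, and we may contract them. Fan $i$ becomes one vertex with $k_i\ge1$ selected edges, where $\sum_ik_i=2\ell$, and its state has $c_i=1-q^{k_i}$. A regular design has all $k_i=2$ and $b_i/c_i=z=2q/(1+q)$, so its reliability is $(1-q^2)^\ell(1-z^\ell)$. If all $k_i=2$ but some fan uses two spokes, that fan has $b_i/c_i=1$ and the reliability is smaller. If the $k_i$ are not all $2$, concavity of $r\mapsto\log(1-q^r)$ gives
\[
\Rel(F)\le\prod_ic_i\le(1-q)(1-q^3)(1-q^2)^{\ell-2}=(1-q^2)^\ell\Bigl(1-\frac q{(1+q)^2}\Bigr).
\]
This is again smaller, because $z^\ell\le4q^2/(1+q)^2<q/(1+q)^2$. This proves (C1), and hence (b).

For (a), let the $i$th set be $\{jn^{i-1}:1\le j\le n\}$. The $n^\ell$ regular designs then have distinct positive sums. Fix one of them, $F^*$, and put $\lambda=1-e^{-\varepsilon w(F^*)}\in(0,1)$. By~\eqref{eq:paths}, every regular $F$ satisfies
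\[
a(F)+\lambda b(F)=c(F)-(1-\lambda)b(F)=Ke^{\kappa\varepsilon w(F^*)}\,\theta_1\bigl(\varepsilon(w(F)-w(F^*))\bigr).
\]
Thus $F^*$ is strictly better than every other regular design at this $\lambda$. As $\varepsilon\to0$, we have $\lambda\to0$ and $p(\varepsilon)\to p(0)$. By (C1), $F^*$ is therefore also strictly better than every nonregular design when $\varepsilon$ is small. One $\varepsilon$ works for all $F^*$, and these finitely many strict inequalities persist at nearby rational reliabilities. So each regular design contributes its own piece.
\end{proof}

\subsection{The tractable classes}

It remains to show that many tips force one of the two obstructions. The counting below is a series-parallel analogue of the bound of Lemos and Oxley~\cite{LO} on the size of a connected matroid in terms of its largest circuit and cocircuit.

\begin{lemma}\label{lem:minor}
Let $n\ge3$. A simple 2-connected series-parallel graph with at least $n^2$ tips has $K_{2,n}$ or $N_n$ as a minor, and such a minor can be found in polynomial time.
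\end{lemma}
\begin{proof}
Since the graph is simple, each tip is a series node and represents a path with at least two edges. Assign numbers $\sigma$ and $\pi$ to the nodes of the decomposition tree. Edges get $\sigma=\pi=0$ and tips get $\sigma=\pi=1$. At any other series node, add the values $\sigma$ of the children and take the maximum of their values $\pi$. At a parallel node, take the maximum of the $\sigma$ and add the $\pi$. By induction, $\sigma\pi$ is at least the number of tips in the subtree of the node.

We make two claims about minors that keep the terminals of an internal node. Both proofs use the fact that any child can be reduced to a single edge or contracted to a vertex.

First, the graph of the node has a minor consisting of $\pi$ two-edge paths in parallel. This is clear for a tip. At any other series node, keep the child with the largest $\pi$ and contract the others. At a parallel node, combine the minors of the children.

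Second, if the node is not a tip, its graph has a minor consisting of $\sigma$ triangles in series. At a series node, the children that are not edges are parallel nodes, so they are not tips; concatenate their minors and contract the edges. At a parallel node, take the child with the largest $\sigma$. If it is not a tip, delete the other children. If it is a tip, then $\sigma=1$, and we obtain a triangle by reducing it to a two-edge path and another child to an edge.

At the root, $\pi\ge n$ or $\sigma\ge n$. The first case gives $K_{2,n}$. In the second case, the root is a parallel node by 2-connectivity, and one of its children yields $\sigma$ triangles in series. Contracting another child closes the ring, and contracting surplus triangles gives $N_n$.
\end{proof}

A class of simple graphs is \emph{minor-closed} if it contains every simple minor of each of its members.

\begin{theorem}\label{thm:dichotomy}
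Let $\mathcal C$ be a minor-closed class of simple $K_4$-minor-free graphs.
\begin{enumerate}
\item[(a)] If $\mathcal C$ contains every $K_{2,n}$ or every $N_n$, then~\eqref{P} is NP-hard on $\mathcal C$, even when all reliabilities lie in any fixed nonempty open subinterval of $(0,1)$.
\item[(b)] Otherwise, \eqref{P} can be solved exactly in polynomial time on $\mathcal C$, for arbitrary rational reliabilities.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Proposition~\ref{prop:hard}. In case (b), there is an $n\ge3$ such that no member of $\mathcal C$ has $K_{2,n}$ or $N_n$ as a minor. Let $G\in\mathcal C$, and assume that $G$ is connected, since otherwise every design has reliability zero. Each block of $G$ is an edge or a 2-connected series-parallel graph~\cite{Duffin}, whose composition sequence can be found in polynomial time. By Lemma~\ref{lem:minor}, each block has fewer than $n^2$ tips. Theorem~\ref{thm:upper} therefore solves each block, for every budget, in polynomial time. The reliability of a design is the product of its reliabilities in the blocks, so dynamic programming over the blocks and the number of edges used finds the best division of the budget.
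\end{proof}

Closure under minors is not needed for hardness if the reliabilities are unrestricted. In that case, every simple 2-connected series-parallel graph with many tips carries hard instances.

\begin{theorem}\label{thm:every}
Let $G$ be a simple 2-connected series-parallel graph with $\ell$ tips. Given $G$ and an instance of \textsc{Balanced Sum} with $2h\le\sqrt\ell-1$, one can compute in polynomial time a budget and rational reliabilities in $(0,1)$ on $G$ such that any optimal design decides the instance.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:minor}, we can find a minor $H$ of $G$ equal to $K_{2,2h}$ or $N_{2h+1}$. Since $G$ is connected, the branch sets can be extended to a partition of $V(G)$. Let $Q$ be the union of spanning trees of the branch sets, and identify each edge of $H$ with one edge of $G$ that represents it. Put $n=|V(H)|$ and $\eta=2^{-|E(H)|-2n-1}$. Apply Proposition~\ref{prop:hard} to $H$ with $I=(\eta,4\eta)$, and let $k$ be the resulting budget. Give the edges of $Q$ reliability $1$ and the edges outside $Q\cup E(H)$ reliability $0$, and use the budget $k+|Q|$.

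The union of $Q$ and an optimal design of $H$ has reliability at least $\eta^{n-1}$. A design that omits an edge of $Q$ needs at least $n$ operating edges of $H$ to connect $G$. Its reliability is at most $2^{|E(H)|}(4\eta)^n<\eta^{n-1}$. Hence every optimal design contains $Q$, and its reliability is that of its restriction to $H$. Adding an edge to a connected design of $H$ strictly improves it, so this restriction has $k$ edges and is optimal for $H$. Finally, Lemma~\ref{lem:perturb} allows us to move the reliabilities $0$ and $1$ into $(0,1)$.
\end{proof}

\section{Conclusions and further extensions}\label{sec:conclusions}

Linear-time evaluation does not lead to efficient exact optimization on all series-parallel graphs. Unless $\mathrm P=\mathrm{NP}$, no choice of envelopes, cuts or branching rules makes the method of~\cite{BMMR} polynomial in the worst case. This holds even with one cardinality constraint, reliabilities in $[0.9,1]$, and the graph $K_{2,n}$ or a necklace. Among minor-closed classes of simple $K_4$-minor-free graphs, these two families are the only obstructions. The largest number of designs that a lossless reduction must retain lies between $(m/2\ell)^\ell$ and $(m/\ell)^{11\ell}$ whenever $\ell\ge2$ and $2\ell$ divides $m$.

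Our hardness proofs use reliabilities with polynomially many bits and exponentially small gaps. They do not apply to approximation, to random instances, or to identical reliabilities. We have not tried to optimize the constant $11$. The dichotomy is also open beyond $K_4$-minor-free graphs. Part (a) of Theorem~\ref{thm:dichotomy} holds for every class, but Proposition~\ref{prop:chain} uses the fact that a fan meets the rest of the graph in only two vertices. Wheels are the natural next case.

\end{document}
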